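# Propagating noisy beliefs for long times in spin glass models of finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) for $K$-spin Ising spin glasses with bounded i.i.d. couplings on random regular graphs of fixed connectivity. A Gaussian noise of arbitrarily small fixed strength is added to each update. We assume that the recursion for the distribution of messages converges to a linearly stable fixed point. We prove that BP on a typical sample of $N$ spins then follows this recursion for $\exp(N^{1-\varepsilon})$ updates, for every $\varepsilon>0$, whereas the usual tree argument covers $O(\ln N)$ updates. Nothing is assumed about the microscopic stability of BP. Under the same assumptions, the time averages of individual messages are given by an asymptotic solution of the survey propagation equations with Parisi parameter zero. For two-spin $\pm J$ models we verify the assumption in two regimes: unbiased couplings at any temperature and field when the connectivity is large enough, and a region just below the zero-field spin glass transition at every connectivity $C\ge3$.

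---

Message passing algorithms give a dynamical meaning to the mean field theory of spin glasses (SG). Kabashima [1] proposed that the replica symmetric (RS) solution is a macroscopically stationary state of BP, and that the de Almeida–Thouless (AT) instability [2] is a microscopic instability of the same dynamics. His experiments on the fully connected model suggest that these two levels are decoupled. Beyond the AT line the messages never settle down, yet their distribution stays at the RS solution.

At finite connectivity, the support for this picture is that a message depends on a tree-like part of the graph. This is true for only $O(\ln N)$ updates. Later, every message depends on every coupling, and a microscopic instability could amplify the influence that returns along cycles. The tree argument therefore does not tell whether the RS state is stationary or a short transient.

In this article we show that the RS state persists for an almost exponential time, provided that it is macroscopically stable and that the updates contain some noise. We also determine what the individual messages do during that time. The proof follows the conditional law of each message given the distant past. These laws obey deterministic equations, which turn out to be microscopically stable whether or not BP is.

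We consider the Gibbs weight
$$
\exp\Big(\beta\sum_\mu J_\mu\prod_{l\in\mathcal L(\mu)}S_l+H\sum_{l=1}^NS_l\Big),\qquad S_l=\pm1 .
$$
Each coupling $\mu$ involves a set $\mathcal L(\mu)$ of $K$ spins, and each spin $l$ takes part in a set $\mathcal M(l)$ of $C$ couplings. The bipartite graph of spins and couplings is uniformly random with these degrees. The integers $C,K$ are fixed, with
$$
d=(C-1)(K-1)\ge2 .
$$
The $J_\mu$ are i.i.d. and bounded. This includes the biased $\pm J$ models of [1].

A message is attached to each *arc* $e=(l\to\mu)$ with $l\in\mathcal L(\mu)$. The *inputs* of $e$ are the $d$ arcs $(k\to\nu)$ with $\nu\in\mathcal M(l)\setminus\mu$ and $k\in\mathcal L(\nu)\setminus l$. They form the set $\partial e$. In terms of cavity fields, noisy BP is
$$
h^{t+1}_{l\to\mu}=H+\sum_{\nu\in\mathcal M(l)\setminus\mu}\tanh^{-1}\Big(\tanh\beta J_\nu\prod_{k\in\mathcal L(\nu)\setminus l}\tanh h^t_{k\to\nu}\Big)+\sigma\xi^{t+1}_{l\to\mu}. \tag{1}
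$$
The $\xi^t_e$ are independent standard Gaussians. The initial fields are i.i.d. with a law $\pi^0$, which may be a point mass. Both are independent of the sample. Setting $\sigma=H=0$ gives the algorithm of [1]. We write $\langle\cdot\rangle$ for the average over the $NC$ arcs.

Two maps on distributions are associated with (1). Given a family $Y=(Y_e)$ of probability measures on $\mathbb R$, let $F(Y)_e$ be the law of the right side of (1) when the inputs are independent with laws $Y_{e'}$ and the couplings are held fixed. The equation $Y=F(Y)$ is the one-step replica symmetry breaking cavity equation [3] without reweighting, that is, survey propagation with Parisi parameter zero.

If all inputs have a common law $p$ and the couplings are averaged as well, we obtain a law $Tp$. The sequence $\pi^t=T^t\pi^0$ is the macroscopic recursion of [1] with the noise included, also called density evolution. Our assumption concerns this recursion only.

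**(S)** *The laws $\pi^t$ converge in total variation to a fixed point $\pi$. The derivative of $T$ at $\pi$, acting on signed measures of zero mass, has spectral radius less than one.*

Put $Y^{(r)}=F^r(\pi)$, starting from $\pi$ on every arc. We shall see that on the infinite tree $Y^{(r)}_e$ converges to a random law $Y^*_e$, which depends on the couplings. For a bounded function $\phi$, let $q_\phi=\mathbb E[Y^*_e(\phi)^2]$.

**Theorem.** *Let $\sigma>0$ and assume (S). For every $\varepsilon\in(0,1)$ there are $a,c>0$ with the following property. Put $n=\lfloor a\ln N\rfloor$, $t_{\max}=\exp(N^{1-\varepsilon})$ and $Y=Y^{(n)}$, and fix a measurable $\phi:\mathbb R\to[-1,1]$. With probability tending to one as $N\to\infty$, the following statements hold.*

*(i) For all $0\le t\le t_{\max}$,*
$$
|\langle\phi(h^t)\rangle-\pi^t(\phi)|\le N^{-c}.
$$

*(ii) For all $n\le t<t'\le t_{\max}$,*
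$$
|\langle\phi(h^t)\phi(h^{t'})\rangle-q_\phi|\le N^{-c}.
$$

*(iii) We have $\langle\|F(Y)_e-Y_e\|_{\rm TV}\rangle\le N^{-c}$. For every nonempty set $I$ of times in $[n,t_{\max}]$,*
$$
\Big\langle\Big(\frac1{|I|}\sum_{t\in I}\phi(h^t_e)-Y_e(\phi)\Big)^2\Big\rangle\le\frac1{|I|}+N^{-c}.
$$

The time scale is optimal up to the factor $N^\varepsilon$ in the exponent. Indeed, each update makes all fields positive with conditional probability at least $e^{-O(N)}$, so (i) fails for $\phi=\operatorname{sgn}$ within a time $e^{O(N)}$.

Statements (i) and (ii) also determine the microscopic displacement. Uniformly for $n\le t\le t_{\max}-1$,
$$
\big\langle(\tanh h^{t+1}-\tanh h^t)^2\big\rangle\longrightarrow2\,\mathbb E\operatorname{Var}_{Y^*_e}(\tanh) \tag{2}
$$
in probability.

Within the range of the tree argument, (i) is the concentration theorem of Richardson and Urbanke [4], which Varshney [5] extended to noisy decoders. The results known to us for longer times on sparse graphs concern messages that settle down. Examples are the expansion arguments near the error-free state of a decoder [6,7]. For dense Gaussian couplings, the macroscopic recursion was proved for a fixed number of updates by Bolthausen [8]. For related iterations it was extended to $o(\ln N/\ln\ln N)$ updates [9] and, under a contraction condition, to $N/\operatorname{polylog}N$ updates [10]. Those proofs rest on Gaussian conditioning, which is unavailable here.

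Time averaging is a practical remedy for a non-convergent BP [11]. Hatchett and Kabashima [12] raised the possibility that it agrees with survey propagation at Parisi parameter zero, and compared the two numerically. Statement (iii) proves this agreement for the noisy algorithm under (S).

We begin the proof with some properties of a single update. Below, $A$ and $c$ denote positive constants independent of $N$, whose values may change.

The right side of (1) is a Gaussian variable whose mean lies in a fixed bounded interval. Let $\gamma$ be the probability measure whose density is proportional to the supremum of these Gaussian densities. All densities will be taken with respect to $\gamma$. The conditional density $\kappa$ of the output, given the inputs and couplings, satisfies
$$
\kappa_-(y)\le\kappa(y\mid\cdot)\le A,\qquad \int\kappa_-^{-1}\,d\gamma<\infty, \tag{3}
$$
where $\kappa_-$ corresponds to the infimum of the Gaussian densities. Put $\eta=1-\int\kappa_-\,d\gamma$, enlarging the interval if necessary so that $0<\eta<1$. Then $\kappa=\kappa_-+\eta\kappa'$ for a Markov kernel $\kappa'$. In other words, with probability $1-\eta$ the output ignores its inputs.

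For a signed measure, $\|\cdot\|$ is the $L^2(\gamma)$ norm of its density. For a family of signed measures, $\|\Delta\|^2=\langle\|\Delta_e\|^2\rangle$. Let $D(p,p')=\int(\sqrt p-\sqrt{p'})^2d\gamma$ be the squared Hellinger distance. For densities bounded by $A$ we have $\|p-p'\|^2\le AD(p,p')$. Moreover,
$$
D(F(Z)_e,F(Z')_e)\le A\sum_{e'\in\partial e}\|Z_{e'}-Z'_{e'}\|^2, \tag{4}
$$
$$
D(F(Z)_e,F(Z')_e)\le\eta\sum_{e'\in\partial e}D(Z_{e'},Z'_{e'}). \tag{5}
$$
For (4), the output densities differ uniformly by at most $A\sum\|Z_{e'}-Z'_{e'}\|$, and we apply (3). For (5), joint convexity of $D$ and the decomposition of $\kappa$ give the factor $\eta$. Then $D$ decreases under $\kappa'$ and is subadditive on product measures.

The *cone* of depth $r$ of an arc $e$ is the tree obtained by taking inputs $r$ times. Consider a path of $r$ updates in a cone, and prescribe the laws of all the inputs that enter it from the side. This defines a transition density $M(x,y)$ from the first message of the path to the last. Put
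$$
\operatorname{osc}M=\sup_{x,x',y}|M(x,y)-M(x',y)|,\qquad M^\circ(x,y)=M(x,y)-\int\pi(dx')M(x',y).
$$
We have $|M^\circ|\le\operatorname{osc}M\le A$. The oscillation is submultiplicative when paths are concatenated, and $M^\circ$ acts as $M$ does on measures of zero mass.

The first lemma is the source of microscopic stability.

**Lemma 1.** *On the infinite tree the following hold for $r\ge1$.*

*(a) Fix the couplings, and let the arcs at depth $r$ carry independent random laws $Z$. Then*
$$
\mathbb E\|F^r(Z)_e-F^r(\mathbb EZ)_e\|^2\le A\eta^r .
$$

*(b) Let the couplings be random. Consider a path of $r$ updates whose side inputs have laws $Y^{(j)}$, where $j\ge0$ may vary from one input to another. Then*
$$
\operatorname{osc}M\le A\eta^r,\qquad\mathbb E(\operatorname{osc}M)^2\le A(\eta/d)^r .
$$

*Proof.* For one update with any input law, and any bounded function $g$ of the output,
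$$
\operatorname{Var}\mathbb E[g\mid\text{inputs}]\le\eta\operatorname{Var}g .
$$
Indeed, let $v$ be the variance of $g$ when the output is drawn from $\kappa'$. The left side is at most $\eta^2v$, while $\operatorname{Var}g\ge\eta v$.

Draw the messages at depth $r$ from $Z$, run the updates, and let $X_j$ be the vector of messages at depth $j$. The pairs (inputs, output) belonging to the arcs of one level are independent. By Witsenhausen's theorem [13], the maximal correlation of a vector of independent pairs is the largest of their maximal correlations. The preceding inequality therefore holds between $X_{j+1}$ and $X_j$. Iterating it with $g=\kappa(y\mid X_1)$ gives, for every $y$,
$$
\operatorname{Var}\mathbb E[\kappa(y\mid X_1)\mid X_r]\le A\eta^r . \tag{6}
$$
Conditioning on $Z$ instead of $X_r$ can only reduce this variance. Since $F^r$ is multilinear, integration over $y$ proves (a).

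On the tree, $Y^{(r)}_e$ is a martingale with mean $\pi$ as the couplings are revealed level by level. By (a),
$$
\mathbb E\|Y^{(r')}_e-Y^{(r)}_e\|^2\le A\eta^r\qquad(r'\ge r). \tag{7}
$$
Hence the limit $Y^*$ exists and satisfies $Y^*=F(Y^*)$. It is the conditional law of a message given the couplings, a construction familiar from the theory of endogeny [14].

The first bound in (b) holds because each update contracts total variation by $\eta$. For the second, first give all inputs the laws $Y^*$. The projections of a function of $X_r$ on its independent coordinates are orthogonal, so (6) yields
$$
\sum_{e'\text{ at depth }r}\operatorname{Var}_{Y^*_{e'}}M_{ee'}(\cdot,y)\le A\eta^r ,
$$
where $M_{ee'}$ is the kernel of the path from $e'$ to $e$. The $d^r$ terms have the same distribution. Each therefore has expectation at most $A(\eta/d)^r$.

Extend the path by one update at its beginning. The law entering $e'$ then has density at most $A$, while $Y^*_{e'}\ge\kappa_-$. By (3) and the Cauchy–Schwarz inequality, $A$ times the variance bounds the squared oscillation in $x$ at the given $y$. One further update at the end turns the bound integrated over $y$ into a uniform bound. This proves (b) for side inputs $Y^*$. The kernel with side inputs $Y^{(j)}$ is a conditional expectation of this kernel, so Jensen's inequality completes the proof. ∎

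The factor $d^{-r}$ in (b) cancels the number of paths. Thus $F$ always satisfies the analogue of the AT stability condition.

Assumption (S) controls the first moment instead. The kernel in (b) has mean $\bar M^r$, where $d\bar M$ is the derivative of $T$ at $\pi$. Hence, for some $\lambda_0\in(\eta,1)$,
$$
\operatorname{osc}\bar M^r\le A(\lambda_0/d)^r . \tag{8}
$$
Since $T$ is a polynomial map, (S) also implies that $\pi^t\to\pi$ exponentially fast.

Write $\delta_{h^t}$ for the family of point masses at the fields $h^t_e$. On the tree, Lemma 1(a) shows that $F^n(\delta_{h^0})_e$ differs from $F^r(\pi^{n-r})_e$ by at most $A\eta^r$ in mean square. The latter is within $Ad^r\|\pi^{n-r}-\pi\|_{\rm TV}$ of $Y^{(r)}_e$. Take $r$ to be a small fixed fraction of $n$ and use (7). We obtain a constant $\lambda<1$ such that
$$
\mathbb E\|F^n(\delta_{h^0})_e-Y^{(n)}_e\|^2\le A\lambda^n . \tag{9}
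$$
We fix such a $\lambda$ larger than $\lambda_0$ and $\eta^{1/4}$, and set
$$
\rho=\lambda^{n/4},\qquad n=\lfloor a\ln N\rfloor .
$$
The constant $a$ will be small, so $\rho$ is a small negative power of $N$. In particular, we require $N^{-1/2}\le\rho^4$.

Only two properties of the graph are needed. Call an arc *good* if its cone of depth $3n$ contains no vertex of the graph twice.

**(G1)** *For each fixed $b>0$, every set of $s\le N^{1-b}$ vertices spans at most $(1+A_b/\ln N)s$ edges.*

**(G2)** *All but at most $\sqrt N$ arcs are good.*

Both hold with probability tending to one. It suffices to check them in the configuration model, which is simple with probability bounded away from zero. There the expected number of sets of $s\le N^{1-b}$ vertices spanning at least $s+j$ edges is at most $A^s(s/N)^j$. For $j=\lfloor A_bs/\ln N\rfloor+1$ and large $A_b$, this is at most $2^{-s}N^{-b/2}$, which gives (G1). The expected number of arcs that are not good is at most $Ad^{6n}$, which gives (G2) for small $a$. From now on we fix a graph with these properties. We use (G1) for only two values of $b$.

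We next examine the linearization of $F$ on this graph. The perturbation may depend on the couplings in any way, so we need an operator norm. We bound it by a trace expansion, in the spirit of the analysis of non-backtracking matrices in [15]. Here the weights are operators, and they are correlated through the couplings.

Let $B_{s,r}$ be the derivative of $F^r$ at $Y^{(n+s)}$.

**Lemma 2.** *Let $a$ be small enough, and then fix any integer $m\ge3$. With probability tending to one over the couplings,*
$$
\|\mathbf 1_{\rm good}B_{s,r}\Delta\|\le N^{1/m}\lambda^r\|\Delta\|
$$
*for all $s,r\ge0$ with $s+r\le n$ and all families $\Delta$ of measures of zero mass.*

*Proof.* Let $r\ge1$. In this proof the constants $A$, and the word "bounded", may depend on $m$.

Let $\mathsf B$ be the block operator with blocks $M^\circ_{ee'}$, where $e$ is good and $e'$ lies at depth $r$ in its cone. The side inputs are computed from the cone of depth $n+s+r\le2n$, with $\pi$ at its leaves. It suffices to bound $\|\mathsf B\|$.

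Expand $\operatorname{tr}(\mathsf B\mathsf B^*)^m$ over cyclic sequences $(e_1,e_1',\dots,e_m,e_m')$. Each term is the integral of a product of $2m$ kernels $M^\circ$. Let $\Gamma$ be the union of the corresponding $2m$ paths, viewed as an undirected graph, and let $v$ be its number of spins. We claim that
$$
|\mathbb E(\text{term})|\le A\,d^{-v}\lambda^{2mr}. \tag{10}
$$

*The shape of a term.* Let $U\supset\Gamma$ be the union of the $m$ cones of depth $n+s+r$. It has fewer than $m$ independent cycles. Otherwise, take a breadth-first forest grown from $\Gamma$, and add to $\Gamma$ at most $m$ edges outside that forest together with their forest paths to $\Gamma$. This produces a connected subgraph with at most $A_0mn$ vertices and at least $m$ independent cycles, where $A_0$ is an absolute constant. Then (G1) gives $m-1\le A_{1/2}A_0am$. This is false once $a$ is small, independently of $m$.

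Let $\mathcal K$ be obtained from $U$ by repeatedly deleting leaves that are not in $\Gamma$. The rest of $U$ consists of disjoint pendant trees. The graph $\mathcal K$ has boundedly many leaves and independent cycles, hence boundedly many vertices of degree other than two.

Each of the $2m$ kernels $M^\circ_{ee'}$ is computed on a tree $\mathcal T$, namely the cone of $e$ with everything upstream of $e'$ removed. A path that leaves $\mathcal K$ cannot return to it. Therefore $\mathcal T\cap\mathcal K$ is a subtree of $\mathcal K$, and it has boundedly many leaves.

Call a vertex *special* if its degree in $\mathcal K$ is not two, or if it is a leaf of one of these subtrees. Call a spin of $\mathcal K$ *plain* if neither it nor any of its neighbours in $\mathcal K$ is special. All but boundedly many spins of $\mathcal K$ are plain, and the plain spins form boundedly many runs of consecutive spins.

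Each $\mathcal T$ either avoids a run or traverses all of it in one direction. In the latter case it contributes a path kernel on that run, which we call a *line*. The side inputs of a line come from pendant trees and have laws $Y^{(j)}$, so Lemma 1(b) applies to it. If the run lies on the path from $e'$ to $e$, the measure entering it has zero mass. We then replace the line by its centred version $M^\circ$.

To each run assign the couplings between its spins, and the couplings in the pendant trees attached to those spins and couplings. Condition on all remaining couplings. The runs are now independent. The term is an integral, over boundedly many variables with law $\gamma$, of a fixed bounded function times the product of all lines.

Runs outside $\Gamma$ contribute bounded factors. For a run of $\ell$ spins carrying $p\ge1$ centred lines, we show that
$$
\Big|\mathbb E\prod\text{lines}\Big|\le A\,d^{-\ell}\lambda^{p\ell}, \tag{11}
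$$
uniformly in the arguments of the lines. Over the runs in $\Gamma$ we have $\sum\ell=v-O(1)$ and $\sum p\ell=2mr-O(1)$, so (11) implies (10).

*The estimate for one run.* For an interval $I$ of the run, let $O_I$ be the largest oscillation of the part of a line on $I$, with $O_\emptyset=1$. Removing an end spin from $I$ gives an interval $I'$ with $O_I\le AO_{I'}$. Only the two end spins of the run involve conditioned couplings. Thus Lemma 1 gives
$$
O_I\le A\eta^{|I|},\qquad\mathbb EO_I^2\le A(\eta/d)^{|I|}.
$$
Intervals separated by at least one spin are independent. If $p\ge2$, the left side of (11) is at most $A(\eta/d)^\ell\eta^{(p-2)\ell}$, which is enough.

Let $p=1$. Write the product of the uncentred lines as $W_-W_+$, where $W_-$ collects those directed toward the beginning of the run and $W_+$ those directed toward its end. Define $W_+^{[j]}$ by keeping only the last $j$ updates of each line in $W_+$ and feeding them with $\pi$. It depends only on the last $j$ spins, and
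$$
|W_+-W_+^{[j]}|\le AO_{\text{last }j}.
$$
Define $W_-^{[i]}$ in the same way from the first $i$ spins. Put $W_\pm^{[-1]}=0$ and $W_-^{[\ell+1]}=W_-$, and denote the increments by $U_i=W_-^{[i]}-W_-^{[i-1]}$ and $V_j=W_+^{[j]}-W_+^{[j-1]}$. Then
$$
W_-W_+=\sum_{i+j\le\ell}U_iV_j+\sum_{i=0}^{\ell+1}U_i\big(W_+-W_+^{[\ell-i]}\big). \tag{12}
$$
Here $|U_i|\le AO_{\text{first }(i-1)}$ and $|V_j|\le AO_{\text{last }(j-1)}$, with intervals of nonpositive length taken to be empty.

Multiply a term of the first sum by the centred line. After trimming one spin on each side, the middle $\ell-i-j$ updates of that line are independent of everything else in the product. Averaging them produces a power of $\bar M$. By (8) and submultiplicativity, the expectation is at most
$$
A\,\mathbb E\big[O^2_{\text{first }(i-1)}\big]\,(\lambda_0/d)^{\ell-i-j}\,\mathbb E\big[O^2_{\text{last }(j-1)}\big]\le A(\lambda_0/d)^\ell
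$$
in absolute value.

A term of the second sum, multiplied by the centred line, is bounded pointwise by $AO^2_{\text{first }(i-1)}O^2_{\text{last }(\ell-i)}$. Its expectation is at most $A(\eta/d)^\ell$. There are $O(\ell^2)$ terms in (12), and $\lambda>\lambda_0$. This proves (11).

*Counting.* The graph $\Gamma$ is connected and has boundedly many leaves and independent cycles. It can therefore be built from boundedly many edge-disjoint non-backtracking paths, each starting on the previous ones. There are at most $Nn^Ad^v$ such subgraphs with $v$ spins, and each supports at most $n^A$ sequences $(e_i,e'_i)$. By (10),
$$
\mathbb E\|\mathsf B\|^{2m}\le\mathbb E\operatorname{tr}(\mathsf B\mathsf B^*)^m\le Nn^A\lambda^{2mr}.
$$
Markov's inequality and a union bound over $s,r$ finish the proof. ∎

Linear stability is not yet enough. A perturbation of small norm may be of order one on a sparse set of arcs, where the nonlinear terms are as large as the linear ones. However, $F$ is multilinear, so a nonlinear term appears only where two perturbed inputs meet.

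On a rooted tree, one of any two meeting inputs points toward the root. Each arc pointing toward the root feeds only one other such arc, so (5) contracts their total Hellinger distance. The next lemma replaces the orientation toward the root by weights, which exist on every small subgraph. It uses the standard way of peeling a very sparse graph by removing leaves and long paths (see [16]).

**Lemma 3.** *Fix $b>0$, and let $V$ be a set of at most $N^{1-b}$ vertices. There are weights $w(e)\in[0,1]$, vanishing on arcs not contained in $V$, with the following properties. For every arc $e'$ contained in $V$,*
$$
\sum_{e:\,e'\in\partial e}w(e)\le\eta^{-1/2}w(e')+N^{-c}. \tag{13}
$$
*If $V$ contains the ball of radius two around a spin $l$, then any two distinct inputs $e',e''$ of an arc leaving $l$ satisfy*
$$
w(e')+w(e'')\ge c. \tag{14}
$$
*The constant $c>0$ does not depend on $V$.*

*Proof.* Put $\epsilon=A_b/\ln N$, $R=\lfloor1/(4\epsilon)\rfloor$ and $z=\eta^{-1/4}$. Define
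$$
\alpha_j=\frac1{1+z^{(R+1)/2-j}},\qquad1\le j\le R .
$$
Then $\alpha_{j+1}\le z\alpha_j$, $1-\alpha_j=\alpha_{R+1-j}$ and $\alpha_1\le N^{-c}$.

We assign weights to both directions of every edge while dismantling the subgraph induced by $V$. Three moves are allowed.

1. Remove a vertex of degree at most one. If it has a remaining edge, give weight one to the direction leaving the vertex.
2. Remove a component that is a cycle, and give weight one to one orientation of it.
3. Remove $R$ consecutive vertices $x_1,\dots,x_R$ of degree two, with outer neighbours $x_0,x_{R+1}$. Set $w(x_j\to x_{j+1})=\alpha_j$ and $w(x_j\to x_{j-1})=1-\alpha_j$.

All other weights are zero.

Some move is always available. Suppose that the remaining graph has $s$ vertices and that the first two moves are impossible. By (G1), at most $2\epsilon s$ of its vertices have degree above two, and they are joined by at most $3\epsilon s$ paths. One of these paths has at least $R$ interior vertices.

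The weights leaving a vertex sum to zero or one. For every directed edge $x\to y$ in $V$,
$$
\sum_{x'\ne x}w(y\to x')\le z\,w(x\to y)+\alpha_1 . \tag{15}
$$
If $x$ is removed before $y$, this holds because $w(x\to y)\ge1-\alpha_1$. If $y$ is removed before $x$, the left side is at most $\alpha_1$. If they are removed together, it follows from the definition of the move. Applying (15) first at a spin and then at a coupling gives (13).

Any two edges entering a vertex $y$ have total weight at least $1/(2z)$ for large $N$. If the weights leaving $y$ sum to one, add their two inequalities (15). Otherwise all neighbours of $y$ were removed before it, and each entering weight is at least $1-\alpha_1$.

This proves (14) when $e'$ and $e''$ enter the same coupling. If they enter different couplings $\nu,\nu'$, one of the edges $\nu\to l$, $\nu'\to l$ has weight at least $1/(4z)$. Inequality (15) at that coupling then gives (14). ∎

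We can now show that $F$ attracts every family near $Y^{(n)}$, however that family depends on the sample.

**Proposition 4.** *With probability tending to one over the couplings, every $Z$ in the range of $F$ with $\|Z-Y^{(n)}\|\le\rho$ satisfies*
$$
\|F^t(Z)-Y^{(n+t)}\|\le\sqrt\rho\quad(0\le t\le n),\qquad\|F^n(Z)-Y^{(2n)}\|\le\rho/3 .
$$

*Proof.* We work on the event of Lemma 2, with $m$ to be chosen. Put $\rho_1=N^{2/m}\rho$, and require $m$ to be so large that $\rho_1\le\sqrt\rho$. Let
$$
\Delta^t=F^t(Z)-Y^{(n+t)},\qquad D^t_e=D\big(F^t(Z)_e,Y^{(n+t)}_e\big).
$$
By multilinearity, $\Delta^{t+1}=B_{t,1}\Delta^t+\mathcal R^t$, where $\mathcal R^t_e$ has zero mass and
$$
\|\mathcal R^t_e\|^2\le A\sum_{e'\ne e''\in\partial e}\|\Delta^t_{e'}\|^2\|\Delta^t_{e''}\|^2 . \tag{16}
$$

Suppose that $\|\Delta^s\|\le\rho_1$ for all $s\le t$. We claim that
$$
\|\mathcal R^t\|\le A\big(\lambda^t\rho+N^{-c}\rho_1\big), \tag{17}
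$$
with $c$ independent of $m$. For $t=0$ this follows from (16), since densities are bounded. Let $t\ge1$.

Let $S$ be the set of spins $l$ such that some arc leaving $l$ has an input with $\|\Delta^t_{e'}\|>\rho^{1/4}$. Then $|S|\le AN\rho^{1/2}$. Arcs leaving the other spins contribute at most $A\rho^{1/2}\rho_1^2$ to $\|\mathcal R^t\|^2$.

Let $L$ be the largest integer with $d^L\le\rho^{-1/4}$, and let $V$ be the set of vertices within distance $2L+2$ of $S$. Then $|V|\le AN\rho^{1/4}$, so Lemma 3 applies with a value of $b$ independent of $m$. Define
$$
\Phi_j=\frac1{NC}\sum_e w(e)D^{t-j}_e ,
$$
where the sum is over arcs whose spin is within distance $2j+2$ of $S$.

For an arc leaving $S$, each product in (16) is at most $A\min(D^t_{e'},D^t_{e''})$. By (14), such arcs together contribute at most $A\Phi_0$ to $\|\mathcal R^t\|^2$. By (5) and (13), for $j<\min(L,t-1)$,
$$
\Phi_j\le\eta^{1/2}\Phi_{j+1}+N^{-c}\langle D^{t-j-1}\rangle .
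$$
Also $\Phi_j\le\langle D^{t-j}\rangle$, and (4) gives $\langle D^s\rangle\le A\|\Delta^{s-1}\|^2$. Iterating $\min(L,t-1)$ times yields
$$
\Phi_0\le A\big(\eta^{t/2}\rho^2+\eta^{L/2}\rho_1^2+N^{-c}\rho_1^2\big).
$$
Since $L$ is proportional to $\ln N$ and $\eta^{1/4}<\lambda$, this proves (17).

Now write
$$
\Delta^t=B_{0,t}\Delta^0+\sum_{s<t}B_{s+1,\,t-s-1}\mathcal R^s .
$$
Use Lemma 2 on good arcs and (G2) on the others. If $t\le n$ and $\|\Delta^s\|\le\rho_1$ for $s<t$, we obtain
$$
\|\Delta^t\|\le AN^{1/m}\big((t+1)\lambda^t\rho+N^{-c}\rho_1\big)+A\rho^2 .
$$
Choose $m$ so large that $3/m<c$ and $N^{1/m}n\lambda^n\to0$. For large $N$ the right side is at most $\rho_1$, which closes the induction. At $t=n$ it is $o(\rho)$. ∎

It remains to connect the deterministic map $F$ with the algorithm. The fields themselves are far from $Y^{(n)}$, but the forecasts made from them stay close to it.

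*Proof of the Theorem.* We use one concentration bound repeatedly. Consider an average, over good arcs, of bounded functions of independent variables in their cones during at most $3n$ updates. There are $O(nN)$ variables, and each affects at most $Ad^{3n}$ arcs. By the bounded differences inequality, the average deviates from its mean by more than $\rho^3$ with probability at most
$$
2\exp\big(-c\rho^6N/(nd^{6n})\big)\le\exp(-N^{1-\varepsilon/2}), \tag{18}
$$
provided that $a$ is small. A union bound over $O(t_{\max}^2)$ such events is therefore harmless. Arcs that are not good contribute only $O(\rho^4)$ to a bounded average.

For $t<n$, statement (i) follows from (18) applied to the couplings, the initial fields and the noise.

Define the forecasts
$$
Z^j=F^n(\delta_{h^{jn}}),\qquad j=0,1,2,\dots
$$
By (7), (9) and Markov's inequality, with probability tending to one,
$$
\|Z^0-Y\|\le\rho,\qquad\|Y^{(n+s)}-Y\|\le\rho/3\quad(0\le s\le n). \tag{19}
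$$
The case $s=1$ gives the first claim in (iii).

Condition on the sample and on the process up to time $jn$. For a good arc, the fields at time $(j+1)n$ on the arcs at depth $n$ of its cone are independent, with laws $Z^j$. Lemma 1(a) shows that the conditional mean of $\|Z^{j+1}-F^n(Z^j)\|^2$ is at most $A\rho^4$. By (18), with probability tending to one,
$$
\|Z^{j+1}-F^n(Z^j)\|\le\rho/3\qquad\text{for all }j\le t_{\max}. \tag{20}
$$
If $\|Z^j-Y\|\le\rho$, then Proposition 4, (19) and (20) give $\|Z^{j+1}-Y\|\le\rho$. Hence this bound holds for all $j\le t_{\max}$. Applying Proposition 4 to $Z^j$ and to $F^n(Z^j)$, we obtain
$$
\|F^s(Z^j)-Y\|\le2\sqrt\rho\qquad(0\le s\le2n). \tag{21}
$$

Let $(j+1)n\le t\le(j+3)n$. On a good arc, the conditional law of $h^t_e$ given the process up to time $jn$ is $F^{t-(j+1)n}(Z^j)_e$. Let $g_e\in[-1,1]$ be any coefficients determined by the sample and the process up to time $jn$. By (18) and (21),
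$$
\langle g\,\phi(h^t)\rangle=\langle g\,Y(\phi)\rangle+O(\sqrt\rho), \tag{22}
$$
outside an event of the probability given in (18). By (7) and concentration in the couplings, we also have
$$
\langle Y(\phi)\rangle=\pi(\phi)+O(\rho),\qquad\langle Y(\phi)^2\rangle=q_\phi+O(\rho).
$$
Taking $g=1$ proves (i) for $t\ge n$, because $\pi^t\to\pi$ exponentially. Taking $g=Y(\phi)$ gives
$$
\langle Y(\phi)\phi(h^t)\rangle=q_\phi+O(\sqrt\rho). \tag{23}
$$

For (ii), let $(j+1)n\le t<(j+2)n$ and $t'>t$. If $t'\ge(j+3)n$, apply (22) at time $t'$ with $g=\phi(h^t)$, and then use (23).

If $t'<(j+3)n$, condition on the process up to time $jn$. On a good arc, $h^t_e$ and $h^{t'}_e$ are then independent. Indeed, an arc at depth $i$ contributes its noise at time $t-i$ to the first and its noise at time $t'-i$ to the second. Statement (ii) follows from (18) and (21).

Finally, expanding the square in (iii) and using (ii) and (23) gives the remaining claim. ∎

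Assumption (S) involves only a recursion for one distribution on the real line. We now verify it for the two-spin $\pm J$ model in the two regimes treated analytically in [1]: large connectivity, and the vicinity of the SG transition.

Let $K=2$ and $J_\mu=\pm1/\sqrt C$. Put $\theta=\tanh(\beta/\sqrt C)$ and $u(h)=\tanh^{-1}(\theta\tanh h)$. Without noise or field, the paramagnetic fixed point has its SG instability at $d\theta^2=1$.

**Proposition 5.** *(a) Let the signs of the couplings be unbiased. For any $\beta>0$, $H\in\mathbb R$ and $\sigma>0$, assumption (S) holds for every $\pi^0$ once $C\ge C_0(\beta,H,\sigma)$.*

*(b) Let $C\ge3$, $H=0$ and $|\mathbb E\operatorname{sgn}J_\mu|\le d^{-1/2}$. There are $\epsilon_C,c_C>0$ such that the following holds whenever $1<d\theta^2\le1+\epsilon_C$ and $0<\sigma\le\epsilon_C$. The map $T$ has a symmetric fixed point $\pi$, and (S) holds for all $\pi^0$ close enough to $\pi$ in total variation. Moreover,*
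$$
Y^*_e=\pi,\qquad\pi(\tanh^2)\ge c_C(d\theta^2-1).
$$

*Proof.* (a) Let $g_Q$ be the Lebesgue density of $X=H+s\xi$, where $s^2=\sigma^2+\beta^2Q$, and put $f(Q)=\mathbb E\tanh^2X$.

We have $H\,\mathbb E[\tanh X\operatorname{sech}^2X]\ge0$, and $x\operatorname{sech}^2x<\tanh x$ for $x>0$. These give $s\,\partial_sf<2f$. The Gaussian integral also shows that $sf$ increases with $s$. Hence
$$
-\tfrac12<Qf'(Q)/f(Q)<1 .
$$
Thus $f$ is a contraction in the variable $\ln Q$ on a compact invariant interval. It has a globally attracting fixed point $Q_*$ with $|f'(Q_*)|<1$.

By the central limit theorem, $(Tp)(\tanh^2)=f(p(\tanh^2))+o(1)$ as $C\to\infty$, uniformly in $p$. Fix a small closed interval $I$ centred at $Q_*$. For large $C$, the set $\mathcal U=\{p:p(\tanh^2)\in I\}$ is invariant, and every orbit enters it.

For $p,p'\in\mathcal U$, replace the $d$ inputs one at a time. In each replacement let $g$ be the density of the sum of $H$, the noise and the other $d-1$ terms. Its derivatives are bounded in $L^1$ uniformly in $C$. Therefore, uniformly in $h$,
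$$
\tfrac12\big[g(\cdot-u(h))+g(\cdot+u(h))\big]=g+\frac{\beta^2\tanh^2h}{2C}\,g''+O(C^{-2})\quad\text{in }L^1 .
$$
Moreover, $g''$ is close to $g''_{Q_*}$ in $L^1$ when $I$ is small and $C$ is large. Summing the replacements gives
$$
Tp-Tp'=\tfrac12\beta^2\,(p-p')(\tanh^2)\,g''_{Q_*}+\text{error},
$$
where the error is at most an arbitrarily small multiple of $\|p-p'\|_{\rm TV}$.

The rank-one map on the right has eigenvalue $f'(Q_*)$, so it contracts a norm equivalent to total variation. The same is then true of $T$ on $\mathcal U$, and of its derivative at the fixed point. This proves (S).

(b) Schauder's theorem gives a symmetric fixed point $\pi$. For a symmetric input, the law of $\pm u(h)$ does not depend on the sign. Hence $F(\pi)=\pi$ and $Y^*_e=\pi$.

The adjoint of $\bar M$ sends $\phi$ to $\mathbb E\Psi(\operatorname{sgn}J\cdot u(h))$. Here $\Psi(y)=\mathbb E\phi(y+W)$, and $W$ is the sum of the noise and $d-1$ incoming terms. This operator is compact on bounded functions modulo constants, and it preserves parity.

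On odd functions, a path kernel depends on the couplings only through the product of their signs. By Lemma 1(b), the spectral radius of $d\bar M$ on this part is at most $d\,|\mathbb E\operatorname{sgn}J|\sqrt{\eta/d}<1$.

For the even part, suppose that along a sequence with $d\theta^2\to1$ and $\sigma\to0$ there are nonconstant even complex eigenfunctions,
$$
\Lambda\phi=d\,\Psi\circ u+\text{const},\qquad1\le|\Lambda|\le d .
$$
Along this sequence $\pi\to\delta_0$ with all moments. Indeed, any limit satisfies $\mathbb Eh^2=d\,\mathbb Eu(h)^2$, while $|u(h)|<\theta|h|$ for $h\ne0$. In particular $W\to0$ in probability.

Normalize $\phi(0)=0$ and $\|\phi'\|_\infty+\|\phi''\|_\infty=1$. Differentiating the eigenvalue equation three times gives
$$
\|\phi'''\|_\infty\le d\theta^3\|\phi'''\|_\infty+A ,
$$
so $\phi'''$ is bounded along the sequence. The same equation shows that $\phi'$ and $\phi''$ decay uniformly at infinity. After passing to a subsequence, they converge uniformly, and the nonzero limit satisfies $\Lambda\phi=d\,\phi\circ u$ with $d\theta^2=1$.

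Let $u^{\circ r}$ be the $r$th iterate of $u$. The function $G=\lim_r\theta^{-r}u^{\circ r}$ is odd, with $G'=\prod_{r\ge0}u'(u^{\circ r})/\theta>0$. Iterating the limiting equation gives $\Lambda^r\phi\to\phi''(0)G^2/2$. The limiting eigenvalue is therefore one, and after multiplication by a constant the limiting eigenfunction is $G^2$. Along the subsequence, $\phi'(h)/h$ and $\Psi'(h)/h$ thus converge locally uniformly to a positive function.

For $h$ with law $\pi$, the fixed point equation and Gaussian integration by parts give
$$
\mathbb E[h\phi'(h)]=\sigma^2\mathbb E\phi''(h)+d\,\mathbb E[u\Psi'(u)],\qquad u=u(h).
$$
Subtracting the differentiated eigenvalue equation, multiplied by $h$, we obtain
$$
(1-\Lambda)\,\mathbb E[h\phi'(h)]=\sigma^2\mathbb E\phi''(h)+d\,\mathbb E\big[(u-hu')\Psi'(u)\big].
$$
We have $\mathbb E\phi''\to2$, and $(u-hu')u\ge0$ because $u$ is concave on the positive axis. The part of $\mathbb E[h\phi']$ outside a fixed large interval is $o(\sigma^2)$, while $\mathbb Eh^2\ge\sigma^2$. Hence all three expectations are nonzero and have complex arguments tending to zero. It follows that $1-\Lambda\ne0$ and $\arg(1-\Lambda)\to0$. Since $\Lambda\to1$, this forces $|\Lambda|<1$, a contradiction. So $\pi$ is linearly stable, and it attracts a neighbourhood of itself.

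Finally, let $v=\mathbb Eh^2>0$. The fixed point equation gives $\mathbb Eh^4\le3v^2+d\theta^4\,\mathbb Eh^4$, so $\mathbb Eh^4\le Av^2$. It also gives $v\ge d\theta^2v-A\,\mathbb Eh^4$. Therefore $v\ge c(d\theta^2-1)$. For small $\epsilon_C$ we conclude that $\pi(\tanh^2)\ge v-\mathbb Eh^4\ge v/2$. The constants here depend only on $C$. ∎

Part (a) places no restriction on the temperature or the field, so it includes parameters beyond the AT line. In part (b), the displacement (2) is at least $2c_C(d\theta^2-1)$, however small $\sigma$ is. The motion of the messages is thus sustained by BP itself and does not vanish with the noise. Nevertheless their distribution remains at $\pi$, and a typical single message samples the whole of $\pi$ in the course of time.

In summary, we have proved that a macroscopically stable RS solution of noisy BP remains stationary for $\exp(N^{1-\varepsilon})$ updates at fixed connectivity, with no condition on microscopic stability. During this time the messages have the two-time statistics of independent samples from an asymptotic solution of survey propagation with Parisi parameter zero.

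Two questions remain. Our proof needs $\sigma>0$ and its constants deteriorate as $\sigma\to0$, so it does not decide the long-time behaviour of strictly noiseless BP. It would also be useful to determine the whole region of the phase diagram in which (S) holds at small connectivity.
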